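# The Optimal Confidence Bound Ordered by the Sample Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we compute the best lower confidence bound for the mean of a distribution on $[0,1]$ among all bounds that increase with the sample mean. Phan and Learned-Miller give it in closed form when the $n$ observations sum to at most $1$, and approximate it by mixed-integer programs otherwise. We show that it equals the smaller of two rescaled Clopper–Pearson bounds whenever the sum is at least $C\log(1/\alpha)$ away from $0$ and $n$.

This follows from an exact solution of the i.i.d. extremal problem behind Hoeffding's inequality, throughout the normal and moderate deviation ranges and at the start of the large deviation range. At every real threshold there, the largest tail probability is attained by one of two explicit two-point distributions and by no other distribution. This proves Meester's three-point conjecture in that range. The key step writes the tail probability as a binomial tail evaluated at a first passage time. The overshoot at that time penalizes every distribution that is not exactly on a lattice.

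## 1 Introduction

### 1.1 Goals

Let $\mathcal F$ be the set of distributions on $[0,1]$, and let $\mu(F)$ be the mean of $F$. Let $\mathbf X=(X_1,\dots,X_n)$ be an i.i.d. sample and $S=X_1+\dots+X_n$. We write $t$ for the observed value of $S$.

**Definition 1.1 (Valid bound).** A function $g$ of the sample is a *valid* $(1-\alpha)$ lower confidence bound if $\mathbb P_F(g(\mathbf X)\le\mu(F))\ge1-\alpha$ for all $F\in\mathcal F$. It is *ordered by the sample mean* if it is a nondecreasing function of $t$.

**Definition 1.2 (Sample-mean-optimal bound).**
$$b(t):=\inf\{\mu(F):F\in\mathcal F,\ \mathbb P_F(S\ge t)>\alpha\}.$$

The bound $b$ is valid, and it is at least as large as every valid bound ordered by the sample mean (Buehler, 1957; Phan and Learned-Miller, 2026, Theorems 2.1 and 2.2). Hoeffding's bound is one of these. Computing $b$ amounts to computing
$$H(\mu,t):=\sup\{\mathbb P_F(S\ge t):F\in\mathcal F,\ \mu(F)=\mu\}.$$

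The study of this i.i.d. extremal problem goes back to Hoeffding and Shrikhande (1955). Meester (2008) solved it for $n=2$ and conjectured that for every $n$ the maximizers have at most three atoms. From a result of Łuczak, Mieczkowska and Šileikis (2017), Phan and Learned-Miller obtain $b(t)=t(1-(1-\alpha)^{1/n})$ for $t\le1$, under conditions on $n$ and $\alpha$. That covers sample means up to $1/n$. For the rest they propose a numerical relaxation.

Their program leads to three questions about its basic example.

1. **Bound Tuning.** What is the result of tuning Hoeffding's bound as far as possible?
2. **Bound Proving.** Can the validity of a bound ordered by the sample mean be checked without optimizing over distributions?
3. **Support Information.** Does it help to know that the support has gaps?

### 1.2 Results

Our main result is a formula for $H(\mu,t)$, with all maximizers identified (Theorem 2.1). It answers the three questions for every $\alpha<1/2$, except within $C\log(1/\alpha)$ of the two ends of $[0,n]$.

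1. **Bound Tuning.** Let $\beta_k$ be the Clopper–Pearson lower bound for $k$ successes. Then $b(t)$ equals
$$b^\star(t):=\min\left\{\frac{t}{\lceil t\rceil}\,\beta_{\lceil t\rceil},\ \ 1-\frac{n-t}{n-\lfloor t\rfloor}\,\bigl(1-\beta_{\lfloor t\rfloor}\bigr)\right\}\tag{1}$$
(Theorem 2.2). The known formula for $t\le1$ is the first term of (1).
2. **Bound Proving.** The check reduces to a comparison with (1) (Corollary 2.1).
3. **Support Information.** Gaps give no gain, provided the support contains intervals at both of its endpoints (Corollary 2.2).

**Additional Benefit.** The formula uses the fact that the observations are identically distributed. It can fail for independent observations with a common mean (Proposition 4.1). So it cannot follow from any tail bound that holds for all such observations, including those obtained from Bentkus's inequality or Gaffke's test.

**Drawbacks.**

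- Our constants do not depend on $n$, but we do not compute them.
- We do not solve the problem for far large deviations, or for sums near $0$ and $n$. Some restriction is necessary, because three-point distributions can win there (Proposition 4.2).
- Like every bound ordered by the sample mean, $b$ does not adapt to the sample variance.

Section 2 states the results. Section 3 divides the proof of the main theorem into steps, and Section 4 gives two examples. Appendix A contains the proofs and Appendix B discusses related works.

## 2 The Sample-Mean-Optimal Bound

### 2.1 Definition of the Candidates

Write
$$B(p,k):=\mathbb P(\mathrm{Bin}(n,p)\ge k),\qquad q(p,k):=\mathbb P(\mathrm{Bin}(n,p)=k).$$
The Clopper–Pearson bound $\beta_k$ solves $B(\beta_k,k)=\alpha$. Given $0<\mu<1$ and $n\mu<t<n$, let
$$v:=n\mu(1-\mu),\qquad d:=t-n\mu,\qquad \lambda:=d/v .$$

**Definition 2.1 (Candidate distributions).** For an integer $0<k<n$, let $F_k$ be the distribution with mean $\mu$, if one exists, that is supported on
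$$\{0,\ t/k\}\ \text{ if }k\ge t,\qquad\qquad \Bigl\{\tfrac{t-k}{n-k},\ 1\Bigr\}\ \text{ if }k\le t .$$

A sample from $F_k$ with $k$ copies of the upper atom has sum exactly $t$. The distance $h_k$ between the atoms and the mass $p_k$ of the upper atom satisfy
$$\frac1{h_k}=1+\frac{(k-t)_+}{t}+\frac{(t-k)_+}{n-t},\qquad np_k=k-\frac d{h_k}.\tag{2}$$
We set
$$P_k:=\mathbb P_{F_k}(S\ge t)=B(p_k,k),\qquad P^*:=\max\{P_{\lfloor t\rfloor},P_{\lceil t\rceil}\}.$$

### 2.2 The Largest Tail Probability

**Theorem 2.1 (Exact tail).** For every $\varepsilon>0$ there is $c>0$ with the following property. For all $n,\mu,t$ such that
$$\varepsilon\sqrt v\le t-n\mu\le c\,v,$$
the distributions $F_{\lceil t\rceil}$ and $F_{\lfloor t\rfloor}$ exist, and
$$H(\mu,t)=\max\left\{B\Bigl(\frac{\mu\lceil t\rceil}{t},\ \lceil t\rceil\Bigr),\ \ B\Bigl(1-\frac{(1-\mu)(n-\lfloor t\rfloor)}{n-t},\ \lfloor t\rfloor\Bigr)\right\}.$$
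No distribution other than these two attains the supremum.

The theorem is uniform in $\mu$, which may approach $0$ or $1$. For fixed $\mu$ it covers tail probabilities from nearly $1/2$ down to $e^{-c'n}$. By Lemma 3.1(c), the maximizer switches from $F_{\lfloor t\rfloor}$ to $F_{\lceil t\rceil}$ when the fractional part of $t$ is $1/2+O(\lambda)$. Replacing $X_i$ by $1-X_i$ gives the result for lower tails.

### 2.3 The Optimal Bound

**Theorem 2.2 (Exact bound).** For every $\alpha_0<1/2$ there is $C$ with the following property. For all $n$, all $0<\alpha\le\alpha_0$ and all $t$ such that
$$\min\{t,n-t\}\ge C\log(1/\alpha),\tag{3}$$
we have $b(t)=b^\star(t)$.

The graph of $b^\star$ passes through the Clopper–Pearson points $(k,\beta_k)$. It arrives at each of them along the line from $(0,0)$ and leaves along the line toward $(n,1)$.

**Corollary 2.1.** Let $g$ be a nondecreasing function of $t$. If $g$ is valid, then $g\le b^\star$ on the range (3). Conversely, $g$ is valid if $g\le b^\star$ on that range and $g$ is at most Hoeffding's bound outside it.

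**Corollary 2.2.** Suppose that $[0,\rho]\cup[1-\rho,1]\subseteq\mathcal X\subseteq[0,1]$. If (3) holds and $\min\{t,n-t\}\ge1/\rho$, then restricting Definition 1.2 to distributions on $\mathcal X$ leaves $b(t)$ unchanged.

## 3 An Upper Bound on the Tail Probability

Throughout this section we fix $\varepsilon$ and consider a sequence of triples $(n,\mu,t)$ with $d\ge\varepsilon\sqrt v$ and $\lambda\to0$. Implied constants do not depend on the position in the sequence, and we discard initial terms freely. Since $\lambda^2v\ge\varepsilon^2$,
$$1/v=O(\lambda^2),\qquad 1/\lambda=O(\lambda v).\tag{4}$$

Call $F\in\mathcal F$ a *challenger* if $\mu(F)=\mu$ and $\mathbb P_F(S\ge t)\ge P^*$. We will show that every challenger is eventually one of the two candidates.

An asymptotic expansion of the tail cannot prove this, because a challenger may be arbitrarily close to a candidate. We need error terms that vanish at the candidates and are dominated by a penalty for leaving them.

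### 3.1 Binomial Estimates

Call a pair $(p,k)$ with $k$ an integer *regular* if $k=t+O(1/\lambda)$ and $k-np=d+O(1)$.

**Lemma 3.1.** Let $(p,k)$ be regular and let $q=q(p,k)$.

(a) For every regular pair $(p',k')$, we have $q(p',k')=q(1+O(\lambda))$ and $\partial_pB(p',k')=nq(1+O(\lambda))$.

(b) Uniformly over all integers $i$,
$$B(p,k+i)=B(p,k)-q\Bigl[i-\tfrac\lambda2\,i(i-1)+O\bigl(\lambda^2|i|^3e^{2\lambda|i|}\bigr)\Bigr].$$

(c) If $j=t+O(1/\lambda)$ is an integer, then $(p_j,j)$ is regular and
$$P_j-P_{j+1}=q\lambda\bigl(\tfrac12-f_j+O(\lambda)\bigr),\qquad f_j:=\min\{1,(t-j)_+\}.$$

(d) $P_k\le P^*$, with equality only if $k\in\{\lfloor t\rfloor,\lceil t\rceil\}$. Moreover,
$$P_k\le P^*-q\lambda\bigl(\tfrac12|k-t|-O(1)\bigr).$$

### 3.2 Reduction to Two Clusters

From now on $F$ is a challenger and $X\sim F$.

**Lemma 3.2 (Challengers are nearly Bernoulli).** $V:=n\,\mathbb E[X(1-X)]=O(1/\lambda)$.

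Split $F$ at $1/2$ and put
$$p:=\mathbb P(X>\tfrac12),\qquad a_0:=\mathbb E[X\mid X\le\tfrac12],\qquad a_1:=\mathbb E[X\mid X>\tfrac12],\qquad h:=a_1-a_0 .$$
Let $\xi$ have the law of $(X-a_0)/h$ given $X\le1/2$. Let $\eta$ have the law of $(X-a_1)/h$ given $X>1/2$. Both have mean zero. Let $y:=(t-na_0)/h$, and let $k$ be an integer nearest to $y$.

Three quantities measure the distance from $F$ to $F_k$:

- the *spread* $W:=k\,\mathbb E\eta^2+(n-k)\,\mathbb E\xi^2$;
- the *phase* $\theta:=y-k\in[-1/2,1/2]$;
- the *unused range* $u:=\min\{u_0,u_1\}$, where $u_0:=(n-k)a_0$ and $u_1:=k(1-a_1)$.

If $W=\theta=u=0$, then $F$ is supported on $\{a_0,a_1\}$, we have $ka_1+(n-k)a_0=t$, and either $a_0=0$ or $a_1=1$. So in that case $F=F_k$.

**Lemma 3.3 (Two clusters).** We have $0<p<1$, the pair $(p,k)$ is regular, $h=1-O(\lambda)$, and $u_0+u_1=O(1/\lambda)$. Each of $\xi,\eta$ takes values in an interval of length at most $2/3$. With $q:=q(p,k)$,
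$$W\le(u_0+u_1)\bigl(\tfrac12+O(\lambda)\bigr),\qquad |k-t|\ge|u_0-u_1|-\tfrac12,\tag{5}$$
$$B(p,k)=P_k+q\bigl[\theta-\lambda u+O(\lambda|\theta|+\lambda^2u)\bigr].\tag{6}$$

### 3.3 Conversion to a First Passage Problem

Take independent copies $\xi_1,\dots,\xi_n$ of $\xi$ and $\eta_1,\dots,\eta_n$ of $\eta$, all mutually independent. For $0\le j\le n$, define
$$Y_j:=\sum_{i\le j}\eta_i+\sum_{i>j}\xi_i,\qquad Z_j:=j+Y_j .$$
The step from $Z_{j-1}$ to $Z_j$ moves one observation from the lower cluster to the upper one. Let $J:=\min\{j:Z_j\ge y\}$, with $J:=n+1$ if there is no such $j$.

**Lemma 3.4 (Mixture of binomial tails).** $\mathbb P_F(S\ge t)=\mathbb E\,B(p,J)$.

Let $\kappa:=\min\{J,n\}$ and $I:=\kappa-k$, and put
$$\Omega:=\mathbb E|Z_\kappa-y|,\qquad \Delta:=\mathbb E|Y_\kappa-Y_k|,\qquad \Lambda:=(\mathbb EI^2)^{1/2}.$$
Apart from the rare event $J=n+1$, the quantity $\Omega$ is the expected overshoot.

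**Lemma 3.5 (First passage estimates).** Let $\gamma:=\max\{1,W\}^{-1/2}$.

(a) Uniformly over integers $i\ge1$, $\ \mathbb P(I\le-i)+\mathbb P(I>i)=O\bigl(\min\{W,1\}\,e^{-\gamma i/3}\bigr)$.

(b) $\Delta=O\bigl(\lambda\sqrt W\min\{\Lambda,\sqrt\Lambda\}\bigr)$.

(c) $|\mathbb EI-\theta-\Omega|\le\Delta+O(\lambda^2W)$.

Part (c) says that the overshoot raises the expected number of successes needed. The next lemma says that any spread or phase forces an overshoot.

**Lemma 3.6 (Overshoot).** $2\pi(\Omega+\Delta)\ge\max\{1-e^{-W},\ 4|\theta|-2\pi^2W\}$.

### 3.4 Analysis

Since $\kappa\le J$, Lemma 3.4 gives $\mathbb P_F(S\ge t)\le\mathbb EB(p,k+I)$. Expand the right side by Lemma 3.1(b), then substitute (6) and Lemma 3.5(c). The terms linear in $\theta$ cancel, leaving
$$
\begin{aligned}
\frac{\mathbb P_F(S\ge t)-P_k}{q}\le{}&-\Omega-\lambda u+\frac\lambda2\,\mathbb E[I(I-1)]+\Delta\\
&+O\Bigl(\lambda|\theta|+\lambda^2\bigl(u+W+\mathbb E|I|^3e^{2\lambda|I|}\bigr)\Bigr).
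\end{aligned}\tag{7}
$$

**Theorem 3.1.** For any sequence of challengers, eventually $F\in\{F_{\lfloor t\rfloor},F_{\lceil t\rceil}\}$.

If $W$ is large, moving the cluster means inward costs at least twice what the spread gains. If $W$ is bounded, the overshoot dominates every positive term in (7).

Theorem 2.1 follows. If it failed for $c=1,\frac12,\frac13,\dots$, the counterexamples would form a sequence with $\lambda\to0$. The candidates eventually exist by Lemma 3.1(c), so this sequence would contradict Theorem 3.1.

## 4 Examples

### 4.1 Independent Observations

**Proposition 4.1.** Let $\mu=1/2$, let $t-1/2$ be an integer, and suppose $\varepsilon\sqrt v\le d\le cv$ with $c$ small enough. Let $X_1=1/2$, and let $X_2,\dots,X_n$ be independent Bernoulli$(1/2)$ variables. Then $\mathbb P(S\ge t)>H(1/2,t)$.

### 4.2 Far Large Deviations

**Proposition 4.2.** Fix $n$ and $t\in(1,n-1)$ with fractional part $f\in(0,1/(4e))$. For all sufficiently small $\mu$, the distribution $F_{\lfloor t\rfloor}$ does not exist, and some distribution on $\{0,f,1\}$ with mean $\mu$ has $\mathbb P(S\ge t)>P_{\lceil t\rceil}$.

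## Appendix A: Proofs

Let $\Phi$ be the standard normal CDF and $\bar\Phi=1-\Phi$. We use two classical results.

*Berry–Esseen theorem.* Consider a sum of independent centered variables, each at most $1$ in absolute value, with total variance $\sigma^2$. Its CDF is uniformly within $C_0/\sigma$ of that of $\mathcal N(0,\sigma^2)$, where $C_0$ is absolute.

*Chernoff's bound.* For $0\le r<k<n$, we have $B((k-r)/n,k)\le e^{-D(k,r)}$, where
$$D(k,r):=k\log\frac k{k-r}+(n-k)\log\frac{n-k}{n-k+r},\qquad \partial_rD=\frac r{k-r}+\frac r{n-k+r}.$$

### A.1 Proofs of Section 2

**Proof of Theorem 2.2.** For $k\in\{\lfloor t\rfloor,\lceil t\rceil\}$, put mass $\beta_k$ on the upper atom in Definition 2.1. The two resulting means are the two terms of (1). Any larger mass gives $\mathbb P(S\ge t)>\alpha$. Hence $b(t)\le b^\star(t)$.

For the reverse inequality, set $\mu:=b^\star(t)$. Suppose for now that Theorem 2.1 applies. We have $p_k\le\beta_k$ for both values of $k$, so $H(\mu,t)\le\alpha$. A distribution with a smaller mean can be raised to mean $\mu$ by moving mass to $1$, and this does not decrease the tail. Therefore $b(t)\ge\mu$.

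It remains to check the hypothesis of Theorem 2.1. Choose $\varepsilon'>0$ with $\bar\Phi(\varepsilon')>\alpha_0$. Let $c$ correspond to $\varepsilon=\varepsilon'/3$, and put $c':=\min\{c/2,1/8\}$. Let $k$ attain the minimum in (1), and put
$$r:=k-n\beta_k,\qquad v_k:=k(n-k)/n.$$
By (3), $v_k\ge(C\log(1/\alpha)-1)/2$. For large $C$, the Berry–Esseen theorem gives
$$B\bigl((k-\varepsilon'\sqrt{v_k})/n,\ k\bigr)>\alpha_0 .$$
Also $\partial_rD(k,s)\ge s/(2v_k)$ for $0\le s\le c'v_k$. So for large $C$, Chernoff's bound gives
$$B\bigl((k-c'v_k)/n,\ k\bigr)\le e^{-c'^2v_k/4}<\alpha .$$
Thus $\varepsilon'\sqrt{v_k}\le r\le c'v_k$.

By (2), $d=h_kr$ with $h_k\in[1/2,1]$. Moreover $|n\mu-k|\le1+c'v_k\le\min\{k,n-k\}/4$, so $v/v_k\in[1/2,2]$. It follows that $\varepsilon\sqrt v\le d\le cv$. ∎

**Proof of Corollary 2.1.** Every valid nondecreasing function of $t$, including Hoeffding's bound, is at most $b$. Every function that is at most $b$ is valid. Now apply Theorem 2.2. ∎

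**Proof of Corollary 2.2.** Restricting the class cannot decrease the infimum. The distributions used above to show $b\le b^\star$ have their atoms in $[0,1/(n-t)]\cup[1-1/t,1]\subseteq\mathcal X$. ∎

### A.2 Proofs of Section 3.1

**Proof of Lemma 3.1.** By (4), the numbers $k$, $np$ and $t$ differ from $n\mu$ by $O(\lambda v)$. Since $v\le\min\{n\mu,n(1-\mu)\}$,
$$k,\ np,\ t=n\mu\,(1+O(\lambda)),\qquad n-k,\ n(1-p),\ n-t=n(1-\mu)(1+O(\lambda)).\tag{8}$$
We also use $\frac1{n\mu}+\frac1{n(1-\mu)}=\frac1v$.

(a) With $r=k-np$, Stirling's formula gives
$$q(p,k)=\bigl(2\pi k(n-k)/n\bigr)^{-1/2}e^{-D(k,r)}\bigl(1+O(1/v)\bigr).$$
The first factor is $(2\pi v)^{-1/2}(1+O(\lambda))$. Let $\psi(x):=\log x+1-x$. On the regular range, $\partial_rD=O(\lambda)$ and
$$\partial_kD=\psi\Bigl(\frac k{k-r}\Bigr)-\psi\Bigl(\frac{n-k}{n-k+r}\Bigr)=O(\lambda^2).$$
Between regular pairs, $r$ changes by $O(1)$ and $k$ changes by $O(1/\lambda)$. So $D$ changes by $O(\lambda)$, which proves the first claim. The second follows from $\partial_pB(p,k)=k\,q(p,k)/p$ and (8).

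(b) We have
$$\frac{q(p,j+1)}{q(p,j)}=\frac{(n-j)p}{(j+1)(1-p)}.$$
For $|j-k|\le1/\lambda+1$, the logarithm of this ratio is $-\lambda+O(\lambda^2(1+|j-k|))$, by (4) and (8). Hence
$$q(p,k+i)/q=1-\lambda i+O(\lambda^2i^2)\qquad\text{for }|i|\le1/\lambda.$$
The ratio decreases in $j$, so $q(p,k+i)\le qe^{2\lambda|i|}$ for all $i$. Combining these,
$$q(p,k+i)/q=1-\lambda i+O\bigl(\lambda^2i^2e^{2\lambda|i|}\bigr)$$
for every integer $i$. Summing gives (b).

(c) By (2), $1/h_j=1+O(1/(\lambda v))$. So $d/h_j=d+O(1)$, and $(p_j,j)$ is regular. Also by (2),
$$n(p_{j+1}-p_j)=1-\frac{d(1-f_j)}{t}+\frac{d\,f_j}{n-t}.$$
Differentiating $B(\cdot,j+1)$ gives
$$P_j-P_{j+1}=q(p_j,j)-\int_{p_j}^{p_{j+1}}\frac{n-j}{1-x}\,q(x,j)\,dx .$$
Put $x=p_j+s(p_{j+1}-p_j)$ with $s\in[0,1]$. On this interval,
$$\partial_x\log q(x,j)=\frac{j-nx}{x(1-x)}=n\lambda(1+O(\lambda)).\tag{9}$$
Therefore $q(x,j)=q(p_j,j)(1+\lambda s+O(\lambda^2))$. Moreover,
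$$\frac{n-j}{n(1-x)}\cdot n(p_{j+1}-p_j)=1-\frac{d}{n(1-\mu)}-\frac{d(1-f_j)}{n\mu}+\frac{d\,f_j}{n(1-\mu)}+O(\lambda^2),$$
and the right side equals $1-(1-f_j)\lambda+O(\lambda^2)$. Integrating over $s$ and using (a) proves (c).

(d) We have $f_j=0$ for $j\ge t$ and $f_j=1$ for $j+1\le t$. Sum (c) from $\lceil t\rceil$ up to $k-1$, or from $k$ up to $\lfloor t\rfloor-1$. Each step away from $t$ decreases $P_j$ by $q\lambda(1/2+O(\lambda))>0$. The errors total $O(q\lambda^2|k-t|)=O(q\lambda)$. ∎

### A.3 Proofs of Section 3.2

**Proof of Lemma 3.2.** Let $G$ be the Bernoulli$(\mu)$ distribution. Since $p_{\lceil t\rceil}\ge\mu$,
$$\mathbb P_F(S\ge t)\ge P_{\lceil t\rceil}\ge\mathbb P_G(S\ge t).\tag{10}$$
Let $\sigma^2:=n\operatorname{Var}X=v-V$ and $z:=d/\sqrt v=\lambda\sqrt v$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $z$ is bounded.* The right side of (10) is $\bar\Phi(z)+O(v^{-1/2})$, which is bounded away from zero. Chebyshev's inequality then shows that $d/\sigma$ is bounded, so $\sigma$ has order $\sqrt v$. The Berry–Esseen theorem and (10) give
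$$\bar\Phi(d/\sigma)\ge\bar\Phi(z)-O(v^{-1/2}).$$
Thus $0\le d/\sigma-z=O(v^{-1/2})$. Since $z\ge\varepsilon$, this gives $V=O(\sqrt v)=O(1/\lambda)$.

*Case 2: $z\to\infty$.* Define
$$R_F:=\sup_s\{st-n\log\mathbb E_Fe^{sX}\},\qquad \Psi(x):=e^{x^2/2}\bar\Phi(x).$$
We first prove Cramér's estimate in the form we need. For any $F\in\mathcal F$ with mean $\mu$ and $\sigma^2\ge v/2$,
$$\mathbb P_F(S\ge t)=e^{-R_F}\,\Psi(d/\sigma)\,(1+O(\lambda)).\tag{11}$$

Tilting $F$ by $e^{sx}$ changes its density, and hence its variance, by a factor in $[e^{-s},e^s]$. So the tilted mean of $S$ equals $t$ at some $s=(d/\sigma^2)(1+O(\lambda))$. The tilted variance there is $\tilde\sigma^2=\sigma^2(1+O(\lambda))$, and
$$\mathbb P_F(S\ge t)=e^{-R_F}\,\tilde{\mathbb E}\bigl[e^{-s(S-t)};\,S\ge t\bigr].$$
The integrand has total variation $2$. By the Berry–Esseen theorem, the expectation is $\Psi(s\tilde\sigma)+O(1/\sigma)$. The function $\Psi$ is decreasing and $x\Psi(x)$ is increasing. Hence $\Psi(s\tilde\sigma)=\Psi(d/\sigma)(1+O(\lambda))$ and $1/\sigma=O(\lambda)\Psi(d/\sigma)$. This proves (11).

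Next, for $s\ge0$ the function $e^{sx}-s^2x^2/2$ is convex on $[0,1]$. Therefore
$$\mathbb E_Fe^{sX}\le\mathbb E_Ge^{sX}-s^2V/(2n).$$
Taking the value $s=\lambda+O(\lambda^2)$ that attains $R_G$ gives $R_F\ge R_G+\lambda^2V/3$.

Now use $\mathbb P_F(S\ge t)\le e^{-R_F}$ in (10), and apply (11) to $G$. This gives $\lambda^2V=O(\log z)$, so $V=O(v\log z/z^2)=o(v)$. Hence (11) applies to $F$ as well. Since $\Psi(d/\sigma)\le\Psi(z)$, inequality (10) now gives $e^{-\lambda^2V/3}\ge1-O(\lambda)$. Thus $V=O(1/\lambda)$. ∎

**Proof of Lemma 3.3.** Let $A_0:=n\mathbb E[X;X\le\frac12]$ and $A_1:=n\mathbb E[1-X;X>\frac12]$. Then $A_0+A_1\le2V=O(1/\lambda)$, and $np=n\mu-A_0+A_1$. So $0<p<1$, and
$$1-h=\frac{A_0}{n(1-p)}+\frac{A_1}{np}=O\Bigl(\frac1{\lambda v}\Bigr)=O(\lambda).$$
From $\mu=a_0+hp$ we get $y-np=d/h=d+O(1)$. Hence $(p,k)$ is regular, and (8) gives $u_0+u_1=O(1/\lambda)$. The range of each of $\xi,\eta$ has length at most $1/(2h)\le2/3$.

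We have $X^2\le X/2$ on the lower cluster and $(1-X)^2\le(1-X)/2$ on the upper cluster. Therefore $W\le(u_0+u_1)/(2h^2)$. Put
$$\hat t:=ka_1+(n-k)a_0=k+u_0-u_1=t-h\theta .$$
These two facts give (5).

For (6), regard $h_k$ and $p_k$ in (2) as functions of the threshold, with $\mu$ fixed. We have
$$h=1-\frac{u_0}{n-k}-\frac{u_1}{k},\qquad h_k(\hat t)=1-\frac{(u_0-u_1)_+}{n-k}-\frac{(u_1-u_0)_+}{k}.$$
So $h_k(\hat t)-h=un/(k(n-k))$. Since $k-np=(\hat t-n\mu)/h$,
$$np_k(\hat t)-np=(\hat t-n\mu)\Bigl(\frac1h-\frac1{h_k(\hat t)}\Bigr)=\lambda u\,(1+O(\lambda)).$$
Between $\hat t$ and $t$, the function $np_k(\cdot)$ is continuous and piecewise smooth, with derivative $-1+O(\lambda)$. Hence
$$np_k(\hat t)-np_k(t)=\theta\,(1+O(\lambda)).$$
All intermediate pairs are regular. Integrating the derivative in Lemma 3.1(a) over these two moves gives (6). ∎

### A.4 Proofs of Section 3.3

**Proof of Lemma 3.4.** The number of observations above $1/2$ is $\mathrm{Bin}(n,p)$. Given that it equals $j$, the variable $(S-na_0)/h$ has the law of $Z_j$.

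The increment $Z_j-Z_{j-1}=1+\eta_j-\xi_j$ is the difference between a value in the upper cluster and a value in the lower cluster, divided by $h$. It is therefore positive, so $Z_j\ge y$ exactly when $J\le j$. Consequently
$$\mathbb P_F(S\ge t)=\sum_{j=0}^nq(p,j)\,\mathbb P(J\le j)=\mathbb EB(p,J).\qquad∎$$

**Proof of Lemma 3.5.** By (8), both $\mathbb E\xi^2$ and $\mathbb E\eta^2$ are at most $2W/v$. So
$$|\operatorname{Var}Y_j-W|\le2W|j-k|/v .\tag{12}$$
Since $W=O(1/\lambda)$, we have $1/\gamma=O(\lambda^{-1/2})$. In particular, $\lambda$ and $1/v$ are both $o(\gamma)$.

(a) The event $I\le-i$ implies $Y_{k-i}\ge\theta+i\ge i/2$. The event $I>i$ implies $Y_{k+i}<\theta-i\le-i/2$.

A centered variable $\zeta$ with $|\zeta|\le1$ satisfies $\mathbb Ee^{\pm\gamma\zeta}\le e^{\gamma^2\mathbb E\zeta^2}$. With $w:=\gamma^2W=\min\{W,1\}$, inequality (12) therefore gives
$$\mathbb E\cosh(\gamma Y_{k\pm i})-1\le e^{w(1+2i/v)}-1\le w\,e^{1+2i/v}.$$
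If $W\le1$, then $\gamma=1$, and we apply Markov's inequality to $\cosh Y_{k\pm i}-1$. If $W>1$, then $w=1$, and we apply it to $\cosh(\gamma Y_{k\pm i})$. In both cases
$$\mathbb P(|Y_{k\pm i}|\ge i/2)=O\bigl(w\,e^{2i/v-\gamma i/2}\bigr),$$
which proves (a).

(b) The increments $Y_j-Y_{j-1}=\eta_j-\xi_j$ are independent and centered, with variance $O(W/v)$. For $m\ge0$, let
$$M_m:=\max\{|Y_j-Y_k|:0\le j\le n,\ |j-k|\le2^{m+1}\}.$$
Doob's inequality, applied on each side of $k$, gives $\mathbb EM_m^2=O(2^mW/v)=O(2^m\lambda^2W)$. Also $\mathbb P(|I|\ge2^m)\le\min\{1,4^{-m}\Lambda^2\}$. By the Cauchy–Schwarz inequality,
$$\Delta\le\sum_{m\ge0}\mathbb E\bigl[M_m;\,|I|\ge2^m\bigr]=O(\lambda\sqrt W)\sum_{m\ge0}2^{m/2}\min\{1,2^{-m}\Lambda\}.$$
The last sum is $O(\min\{\Lambda,\sqrt\Lambda\})$.

(c) By definition,
$$Z_\kappa-y=I+Y_\kappa-\theta .\tag{13}$$
Since $\mathbb EY_k=0$, we have $|\mathbb EY_\kappa|\le\Delta$. Also $\mathbb E(Z_\kappa-y)=\Omega-2\,\mathbb E(y-Z_\kappa)_+$. We have $Z_\kappa<y$ only if $\kappa=n$. Using $(x-a)_+\le x^2/(4a)$ for $a>0$,
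$$\mathbb E(y-Z_\kappa)_+\le\frac{\mathbb EY_n^2}{4(n-y)}\le\frac{nW}{4k(n-y)}=O(W/v)=O(\lambda^2W).$$
Taking expectations in (13) proves (c). ∎

**Proof of Lemma 3.6.** Let $\|x\|$ denote the distance from $x$ to the nearest integer. Since $I$ is an integer, (13) gives
$$\|Y_k-\theta\|\le|Z_\kappa-y|+|Y_\kappa-Y_k| .$$
Put $\phi:=\mathbb Ee^{2\pi\mathrm iY_k}$. Then
$$|1-e^{-2\pi\mathrm i\theta}\phi|\le2\pi\,\mathbb E\|Y_k-\theta\|\le2\pi(\Omega+\Delta).$$
We bound the left side from below in two ways.

First, $1-\cos2\pi x\ge x^2$ for $|x|\le2/3$. Applying this to the difference of two independent copies of $\xi$ gives $|\mathbb Ee^{2\pi\mathrm i\xi}|^2\le1-2\mathbb E\xi^2$. The same holds for $\eta$. So $|\phi|\le e^{-W}$, and the left side is at least $1-e^{-W}$.

Second, $Y_k$ is centered with variance $W$, so $|\phi-1|\le2\pi^2W$. Also $|1-e^{-2\pi\mathrm i\theta}|\ge4|\theta|$. So the left side is at least $4|\theta|-2\pi^2W$. ∎

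### A.5 Proofs of Section 3.4

**Proof of Theorem 3.1.** Suppose the claim fails. Pass to a subsequence on which $F$ is never one of the two candidates, and on which $W$ either tends to infinity or stays bounded.

*Case 1: $W\to\infty$.* Fix $x\in\mathbb R$ and put $j:=k+\lfloor x\sqrt W\rfloor$. Since $\sqrt W=o(v)$, we have $0\le j<n$, and (12) gives $\operatorname{Var}Y_j=W(1+o(1))$. By the Berry–Esseen theorem,
$$\mathbb P(I\le j-k)=\mathbb P\bigl(Y_j\ge\theta-\lfloor x\sqrt W\rfloor\bigr)\to\Phi(x).$$
So $I/\sqrt W$ converges in law to $\mathcal N(0,1)$. Lemma 3.5(a) gives it uniformly exponential tails, and $\lambda\sqrt W\to0$. Hence
$$\mathbb E[I(I-1)]=W(1+o(1)),\qquad \Lambda=O(\sqrt W),\qquad \mathbb E|I|^3e^{2\lambda|I|}=O(W^{3/2}).$$
Lemma 3.5(b) then gives $\Delta=O(\lambda W^{3/4})$. Since $\Omega\ge0$ and $u=O(1/\lambda)$, inequality (7) becomes
$$\frac{\mathbb P_F(S\ge t)-P_k}{q}\le-\lambda u+\frac\lambda2W+o(\lambda W).$$
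Lemma 3.1(d) and (5) give
$$\frac{P_k-P^*}{q}\le-\frac\lambda2|u_0-u_1|+O(\lambda).$$
Add the two inequalities. By (5),
$$u+\tfrac12|u_0-u_1|=\tfrac12(u_0+u_1)\ge W(1-o(1)).$$
Therefore
$$\frac{\mathbb P_F(S\ge t)-P^*}{q}\le-\lambda W\bigl(\tfrac12-o(1)\bigr)<0 .$$
This contradicts the assumption that $F$ is a challenger.

*Case 2: $W$ is bounded.* Now $\gamma$ is bounded away from zero. Lemma 3.5(a) controls every value of $I$ other than $0$ and $1$, and $\mathbb P(I=1)\le\Lambda^2$. So
$$\mathbb E[I(I-1)]=O(W),\qquad \mathbb E|I|^3e^{2\lambda|I|}=O(W+\Lambda^2).$$
Lemma 3.5(b) gives $\Delta=O(\lambda(W+\Lambda^2))$. By Lemma 3.5(c),
$$\Lambda^2=\mathbb E[I(I-1)]+\mathbb EI\le O(W)+|\theta|+\Omega+O(\lambda\Lambda^2).$$
Thus
$$\Lambda^2=O(W+|\theta|+\Omega),\qquad \Delta=O\bigl(\lambda(W+|\theta|+\Omega)\bigr).$$
Since $W$ is bounded, Lemma 3.6 gives $W+|\theta|=O(\Omega+\Delta)$. Absorbing the term $O(\lambda(W+|\theta|))$ into the left side, we obtain
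$$W+|\theta|+\Lambda^2=O(\Omega),\qquad \Delta=O(\lambda\Omega).\tag{14}$$

Substitute these estimates in (7), and use Lemma 3.1(d):
$$0\le\frac{\mathbb P_F(S\ge t)-P^*}{q}\le\frac{P_k-P^*}{q}-(1-O(\lambda))(\Omega+\lambda u)\le0 .$$
So $\Omega=u=0$ and $P_k=P^*$. By (14), $W=\theta=0$, and hence $F=F_k$. By Lemma 3.1(d), $k\in\{\lfloor t\rfloor,\lceil t\rceil\}$. This contradicts the choice of subsequence. ∎

### A.6 Proofs of Section 4

**Proof of Proposition 4.1.** It suffices to work along a sequence with $\lambda\to0$. Let $k=t-1/2$ and $q=q(1/2,k)$. The tail probability of the given variables is
$$P':=\mathbb P(\mathrm{Bin}(n-1,\tfrac12)\ge k)=B(\tfrac12,k)-\tfrac kn\,q .$$
By (2), $n(\frac12-p_k)=\frac12(1+\frac\lambda2+O(\lambda^2))$. By (9), the average of $q(x,k)$ over $[p_k,\frac12]$ is $q(1-\frac\lambda4+O(\lambda^2))$. Therefore
$$B(\tfrac12,k)-P_k=\int_{p_k}^{1/2}\frac kx\,q(x,k)\,dx=\tfrac kn\,q\,\bigl(1+\tfrac\lambda4+O(\lambda^2)\bigr).$$
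So $P'-P_k=q\lambda(\frac18+O(\lambda))$. Lemma 3.1(c) with $f_k=1/2$ gives $P_{k+1}-P_k=O(q\lambda^2)$. Hence $P'>P^*$, and $P^*=H(1/2,t)$ by Theorem 2.1. ∎

**Proof of Proposition 4.2.** The lower atom of $F_{\lfloor t\rfloor}$ is positive and does not depend on $\mu$. So this distribution does not exist for small $\mu$.

Let $k=\lceil t\rceil\ge2$. Put mass $\mu(1-1/k)$ at $1$, mass $\mu/(kf)$ at $f$, and the remaining mass at $0$. Counting samples with $k-1$ ones, one $f$ and zeros elsewhere gives, as $\mu\to0$,
$$\mathbb P(S\ge t)\ge(1-o(1))\binom nk\frac{\mu^k}{ef}.$$
On the other hand,
$$P_k\le\binom nk\Bigl(\frac{\mu k}{t}\Bigr)^k\le4\binom nk\mu^k .$$
Since $1/(ef)>4$, the claim follows. ∎

## Appendix B: Related Works

### B.1 Exact Results for the Sample Mean

The closest work is Meester (2008). He derives necessary conditions for a maximizer for every $n$, solves the case $n=2$, and points out the application to confidence bounds. Two-point distributions of the form in Definition 2.1 occur in his solution, as do three-point distributions. His conjecture remains open outside the range of Theorem 2.1, apart from the special cases cited here.

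Hoeffding and Shrikhande (1955) treat two nonnegative summands. Łuczak, Mieczkowska and Šileikis (2017) treat nonnegative i.i.d. summands with a small mean. Their extremal distribution lies in $[0,1]$ when $t\le1$.

Other exact results concern independent summands that need not be identically distributed. Dance (2012) bounds the lower tail at threshold $1$ for summands in $[0,1]$. Strack and Westermann (2026) and Ling (2026) treat nonnegative summands with no upper bound, and the latter proves Samuels' conjecture.

### B.2 Inequalities and Other Order Functions

Bentkus (2004) bounds the tail by $e$ times a log-concave interpolation of binomial tails. Talagrand (1995) recovers the Gaussian factor missing from Hoeffding's inequality. These results do not give the exact value of $H$.

Gaffke's test, proved valid by Vlassis and Thomas (2026), uses the whole sample. Ming et al. (2026) show that the resulting interval is asymptotically efficient. Bissias and Learned-Miller (2026) study its optimality for its own ordering, and Zhu and Duchi (2026) give further valid tests. All of these tests remain valid for independent observations with a common mean. By Proposition 4.1, their validity cannot by itself imply Theorem 2.1.

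### B.3 Sources of the Method

The estimate (11) is Cramér's tilting argument. The role of the lattice in the second-order behavior of tail probabilities goes back to Esseen (1945). Lemma 3.5(c) is an approximate form of Wald's identity. Comparisons of binomial tails in the style of Lemma 3.1(c) appear in Anderson and Samuels (1967). What we add is the use of the first passage representation to obtain errors proportional to the overshoot, which turns an asymptotic comparison into an exact one.
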